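\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Minimum Length Link Scheduling in the Plane With Given Powers: Ratio $1.7$ up to a Polylogarithmic Additive Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum Length Link Scheduling (ML$^2$S) asks for the fewest time-slots in which $n$ links in the plane can all transmit under the physical interference model. For powers proportional to a power of the link length, Xu, Cao and Li obtained an approximation ratio $(K+1)^2\omega$, which grows with the ratio of power to noise. We give a randomized algorithm for any given powers and any noise level. With high probability it uses at most
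$(1+\ln 2+\eps)\OPT+O(\log^{13}(n\Delta\Gamma))$
time-slots. Here $\Delta$ is the ratio of the largest to the smallest distance between nodes, and $\Gamma$ is the corresponding ratio of powers. The path-loss exponent $\kappa>2$, the threshold $\sigma>0$ and $\eps>0$ are fixed, and the threshold is not relaxed. The algorithm takes polynomially many arithmetic operations when $\Delta$ and $\Gamma$ are polynomial in $n$. For $\sigma>1$, it is NP-hard to bring the leading constant arbitrarily close to one, even under linear power.
\end{abstract}

\section{Introduction}

Wireless links share one medium, so a network must decide which of them transmit together. In the physical interference model, a transmission succeeds when its Signal to Interference-plus-Noise Ratio (SINR) reaches a threshold. Interference adds up over all active senders, however distant, so pairwise conflicts do not determine which sets are feasible.

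We study Minimum Length Link Scheduling (ML$^2$S): partition a set of links into as few feasible time-slots as possible. The transmission powers are part of the input. Three settings are common.

\textbf{Linear and sublinear power:} A link of length $\ell$ uses power $c\ell^\beta$, where $0<\beta\le\kappa$ and $\kappa$ is the path-loss exponent. The case $\beta=\kappa$ is called linear. Xu, Cao and Li \cite{xcl} gave the ratio $(K+1)^2\omega$ for this setting. Their factor $\omega$ grows linearly with the ratio of maximum power to noise, and $K$ is unbounded as links approach the noise limit.

\textbf{Uniform power:} All senders use one power level.

\textbf{Arbitrary given powers:} Each link comes with its own power, which need not depend on its length.

Our main result (Theorem~\ref{thm:main}) covers all three settings in the plane. For fixed $\kappa>2$, a fixed threshold and fixed $\eps>0$, it finds with high probability a schedule of length at most
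\[
(1+\ln2+\eps)\,\OPT+O\big(\log^{13}(n\Delta\Gamma)\big),
\]
where $\Delta$ and $\Gamma$ are the spreads of the distances and of the powers. The leading constant $1+\ln 2<1.694$ does not depend on the noise, the powers, the path-loss exponent or the threshold. Links may be arbitrarily close to the noise limit.

The guarantee is asymptotic. It improves the earlier ones when $\OPT$ dominates the additive term, and we claim no improvement for smaller optima. The algorithm is centralized, and it is polynomial when $\Delta\Gamma\le n^{O(1)}$.

The algorithm samples time-slots from a nearly optimal fractional schedule. About $(\ln 2)\OPT$ samples serve half of the links. Further samples would mostly repeat links already served, so we use them as templates. We show that nearly half of any feasible set can be kept with a constant SINR margin. That margin lets us replace the kept links by similar links that are still waiting, and about $\OPT$ templates serve almost all of these. This two-phase plan follows the Round and Approx method of Bansal, Caprara and Sviridenko \cite{bcs}.

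Section~\ref{sec:model} gives the model and the hardness statement. Section~\ref{sec:main} presents and analyzes the algorithm, and Section~\ref{sec:frac} computes the fractional schedule that it needs. Section~\ref{sec:review} discusses earlier work, and Section~\ref{sec:concl} lists open questions.

\section{Network model}
\label{sec:model}

There are $n\ge2$ links in the plane. Link $i$ has sender $s_i$, receiver $r_i$, length $\ell_i=\|s_ir_i\|>0$ and power $P_i>0$. The reference loss factor is absorbed into the powers. Let $\kappa>2$ be the path-loss exponent, $\sigma>0$ the SINR threshold and $\xi\ge0$ the noise. A set $S$ is \emph{independent} if every $i\in S$ satisfies
\begin{equation}\label{eq:sinr}
\sum_{j\in S\setminus\{i\}}P_j\|s_jr_i\|^{-\kappa}\le T_i:=\frac{P_i\ell_i^{-\kappa}}{\sigma}-\xi .
\end{equation}
Distance zero gives infinite interference. We assume $T_i\ge0$, since otherwise no schedule exists.

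A \emph{schedule} is a partition of the links into independent sets, and $\OPT$ is the least number of sets in one. A \emph{fractional schedule} gives durations $\gamma_S\ge0$ to independent sets so that $\sum_{S\ni i}\gamma_S=1$ for every $i$. Its length is $\sum_S\gamma_S$. The least such length satisfies $\OPT_f\le\OPT\le n$.

Choose units so that distances between distinct node positions lie in $[1,\Delta]$ and powers lie in $[1,\Gamma]$. For powers $c\ell^\beta$ we have $\Gamma\le\Delta^\beta$. Put
\[
H=3+\lceil\log_2(n\Delta\Gamma)\rceil .
\]
Constants, including those in $O(\cdot)$, depend only on $\kappa$, $\sigma$ and $\eps$, and we may assume $\eps\le1/100$. Operations on real numbers, including powers, rounding and uniform sampling, have unit cost.

A link with $T_i<\Delta^{-\kappa}$ cannot share a slot with any other link. We give it its own slot and remove it, which lowers $\OPT_f$ by exactly one. We keep the values of $n$ and $H$. From now on $\Delta^{-\kappa}\le T_i\le\Gamma/\sigma$.

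Write $x_i=P_i^{1/\kappa}$, $y_i=T_i^{-1/\kappa}$ and $\rho_i=x_iy_i$. The \emph{affectance} \cite{hw} of $j$ on $i$ is
\[
a_{ji}=\big(x_jy_i/\|s_jr_i\|\big)^\kappa ,
\]
and (\ref{eq:sinr}) says that $\sum_{j\in S\setminus\{i\}}a_{ji}\le1$. Let $\lambda=\max\{1,\sigma^{-1/\kappa}\}$. Then
\begin{equation}\label{eq:basic}
\ell_i\le\lambda\rho_i,\qquad \|s_jr_i\|\ge x_jy_i ,
\end{equation}
the first for every link and the second for distinct links of an independent set. We need two standard separation properties (compare \cite{h}).

\begin{lemma}\label{lem:sep}
Let $S$ be independent.

(a) A region of diameter at most $d$ contains endpoints of only $O(1)$ links of $S$ of length at least $d$.

(b) Distinct $i,j\in S$ satisfy $\|s_jr_i\|\ge\min\{\rho_i,\rho_j\}/(3\lambda)$.
\end{lemma}
\begin{proof}
(a) Among these links with sender in the region, let $i$ have the least power. Each of the others contributes at least $P_i(2\ell_i)^{-\kappa}$ at $r_i$, so there are at most $2^\kappa/\sigma$ others. Among those with receiver in the region, let $i$ minimize $P_i\ell_i^{-\kappa}$. Each other link $j$ contributes at least $P_j(2\ell_j)^{-\kappa}$, and the same bound follows.

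(b) Let $d=\|s_jr_i\|$. By (\ref{eq:basic}),
\[
\rho_i\rho_j\le d\,\|s_ir_j\|\le d(d+\lambda\rho_i+\lambda\rho_j).
\]
If $d$ were below the stated bound, the right side would be less than $\rho_i\rho_j$.
\end{proof}

\textbf{Complexity of the problem:} The reduction from Partition in \cite{xcl} concerns two slots against three, a gap that an additive term absorbs. The next theorem shows that a multiplicative loss is unavoidable.

\begin{theorem}\label{thm:hard}
Fix $\kappa>2$ and $\sigma>1$. There is $\eps_1>0$ such that it is NP-hard to find a schedule of length $(1+\eps_1)\OPT+o(n)$. This holds under linear power, with $\xi=0$ and $\Delta\Gamma\le n^{O(1)}$. (See the appendix for the proof.)
\end{theorem}

\section{Arbitrary Given Powers}
\label{sec:main}

We first explain how to create a margin and how to group similar links. We then state the algorithm, check its correctness and bound its length.

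\subsection{Creating a Margin}

\begin{lemma}\label{lem:mark}
Let nonnegative numbers have sum $\tau$, and let each be at most $\eps^2\tau$. Mark each independently with probability $\eps$. With probability at least $1-4\eps$, the marked numbers sum to at least $\eps\tau/2$.
\end{lemma}
\begin{proof}
The marked sum has mean $\eps\tau$ and variance at most $\eps^3\tau^2$. Apply Chebyshev's inequality.
\end{proof}

Set $h=\max\{\lambda,(2/\eps^2)^{1/\kappa}\}$ and $\theta=(15h^3)^{-\kappa}$. Then $\theta\le\eps^2/2$.

\begin{lemma}\label{lem:thin}
Given an independent set $S$, one can sample in polynomial time a subset $S'$ such that

(a) $\sum_{j\in S'\setminus\{i\}}a_{ji}\le1-\theta$ for every $i\in S'$;

(b) $\Pr[i\in S']\ge(1-5\eps)/2$ for every $i\in S$.
\end{lemma}
\begin{proof}
For each $i\in S$ having some $j\in S\setminus\{i\}$ with $a_{ji}\ge\eps^2/2$, choose one such $j$ and call it $\pi(i)$. The cycles of $\pi$ are disjoint. We first make them all even.

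On an odd cycle, let $i$ minimize $\rho_i$. Let $j$ and $l$ be its neighbors on the cycle, with $\pi(i)=j$ and $\pi(l)=i$. These three links are distinct, and
\[
\|s_jr_i\|\le hx_jy_i,\qquad \|s_ir_l\|\le hx_iy_l .
\]
If $x_i>x_j$, then $x_jy_i<\rho_i\le\rho_j$, and (\ref{eq:basic}) gives
\[
x_iy_j\le\|s_ir_j\|\le\ell_i+\|s_jr_i\|+\ell_j\le3hx_jy_j .
\]
So $x_i\le3hx_j$ in every case. Likewise, if $y_i>y_l$, then $x_iy_l<\rho_i\le\rho_l$ and
\[
x_ly_i\le\|s_lr_i\|\le\ell_l+\|s_ir_l\|+\ell_i\le3hx_ly_l .
\]
So $y_i\le3hy_l$ in every case. Therefore
\[
\|s_jr_l\|\le h(x_jy_i+x_iy_i+x_iy_l)\le15h^3x_jy_l ,
\]
that is, $a_{jl}\ge\theta$. Redefine $\pi(l)=j$. This shortens the cycle by one.

The graph with edges $\{i,\pi(i)\}$ is now bipartite, and $a_{\pi(i)i}\ge\theta$ wherever $\pi$ is defined. Choose one of its two sides uniformly at random. Independently, mark each link of $S$ with probability $\eps$. Keep the unmarked links of the chosen side. Then discard every kept link whose affectance from the kept links exceeds $1-\theta$. The remaining set $S'$ satisfies (a).

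A link with $\pi(i)$ defined is never discarded, because $\pi(i)$ is on the other side. For any other link $i$, let $\tau\le1$ be its affectance from $S$. If $\tau\le1/2$, it is not discarded. Otherwise every term is below $\eps^2\tau$. By Lemma~\ref{lem:mark}, marking then removes at least $\eps/4\ge\theta$ with probability at least $1-4\eps$. The marks are independent of the side, so (b) follows.
\end{proof}

\subsection{Partitioning the Links}

Fix a fractional schedule $(\gamma_S)$ of length $k$, and a constant $\mu\in(0,1/4]$ with
\begin{equation}\label{eq:mu}
(1+\mu)^{2\kappa}(1-2\mu)^{-\kappa}(1-\theta)\le1 .
\end{equation}
We partition the links in three steps.

\emph{Classes.} Round $x_i$ and $y_i$ down to powers of $1+\mu$. Links with the same rounded pair form a class, and there are $O(H^2)$ classes. The \emph{scale} $\rho$ of a class is the product of its two rounded values. Thus $\rho\le x_jy_i\le2\rho$ for all $i,j$ in the class.

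\emph{Clusters.} For a class of scale $\rho$, take a square grid with cells of diameter $\mu\rho/(3\lambda)$. Links of the class with the same sender cell and the same receiver cell form a cluster. Any two endpoints in a cluster are within distance $3\lambda\rho$, so $a_{ji}\ge(3\lambda)^{-\kappa}$ inside it. An independent set therefore has at most
\[
\omega_0=1+(3\lambda)^\kappa
\]
links in a cluster, and a cluster has at most $\omega_0k$ links.

\emph{Bundles.} Fix a quadtree whose root has side a power of two exceeding $\Delta$ and whose leaves have side $1/2$. Order the nodes depth first, so that the nodes of each square are consecutive. Let $g=\lceil CH^5\rceil$, where the constant $C$ is chosen in the proof of Theorem~\ref{thm:main}. Sort each cluster by sender, and cut it into at most $g$ \emph{sender runs} of at most $\lceil\omega_0k/g\rceil$ consecutive links. Define \emph{receiver runs} in the same way. A bundle is a nonempty intersection of a sender run and a receiver run. A cluster has at most $g^2$ bundles.

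Let $u_j$ be the largest distance from $s_j$ to a sender in the bundle of $j$. Let $v_j$ be the largest distance from $r_j$ to a receiver in that bundle. Both are at most $\mu\rho_j/(3\lambda)$. Call $i\in S$ \emph{exposed in $S$} if some $j\in S\setminus\{i\}$ has
\[
u_j>\mu\|s_jr_i\|\quad\text{or}\quad v_j>\mu\|s_ir_j\| .
\]

\subsection{The Algorithm}

To \emph{draw} a set means to choose $S$ with probability $\gamma_S/k$, independently of earlier choices.

\medskip
\noindent\textbf{Algorithm 1: Scheduling with templates}
\begin{enumerate}
\item Compute a fractional schedule by Lemma~\ref{lem:frac}. Let $k$ be its length, and form the bundles.
\item Repeat $\lceil k\ln2\rceil$ times: draw a set $S$ and put its unscheduled links in a new slot.
\item Repeat $\lceil(1+20\eps)k\rceil$ times: draw a set $S$, sample $S'$ by Lemma~\ref{lem:thin}, and open a new slot. Each $i\in S'$ that is not exposed in $S$ offers a \emph{place} to its bundle. Fill the place with an unscheduled link of that bundle, if one remains.
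\item Schedule the remaining links by Lemma~\ref{lem:rest}.
\end{enumerate}
\medskip

The slots of Step 2 are subsets of independent sets. The next two lemmas establish the correctness of the other slots.

\begin{lemma}\label{lem:correct}
Every slot of Step 3 is independent.
\end{lemma}
\begin{proof}
Let $i'$ and $j'$ fill the places of distinct links $i$ and $j$. Neither $i$ nor $j$ is exposed, so $u_j,v_i\le\mu\|s_jr_i\|$. Hence $\|s_{j'}r_{i'}\|\ge(1-2\mu)\|s_jr_i\|$. Also $x_{j'}y_{i'}\le(1+\mu)^2x_jy_i$. Lemma~\ref{lem:thin}(a) and (\ref{eq:mu}) now bound the total affectance on $i'$ by one.
\end{proof}

Step 4 applies the periodic grid method of \cite{gow,xcl} to each class.

\begin{lemma}\label{lem:rest}
A set with at most $B$ links in each cluster can be scheduled in $O(H^2B)$ slots in polynomial time.
\end{lemma}
\begin{proof}
Consider a class of scale $\rho$ and a grid of side $\rho$. Its links have length at most $2\lambda\rho$. A cell therefore contains senders of $O(1)$ of its clusters, and so of $O(B)$ links.

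Color the cells by their coordinates modulo a constant integer $K_0\ge6\lambda$. In each slot, fix a color and take one remaining link from every cell of that color that still has one. This uses $O(B)$ slots. Around the cell of a chosen link $i$, the $t$-th ring of cells of its color has $8t$ cells. Their senders are at distance at least $(tK_0-1-2\lambda)\rho\ge tK_0\rho/2$ from $r_i$. The affectance on $i$ is thus at most $\sum_{t\ge1}8t(4/(tK_0))^\kappa$. Since $\kappa>2$, this is at most one for large $K_0$. Sum over the $O(H^2)$ classes.
\end{proof}

\subsection{The Length of the Schedule}

It remains to show that few links of each cluster reach Step 4. We first bound the loss from exposed links. For a bundle $b$, put
\[
e_b=\sum_S\gamma_S\,\big|\{i\in S\cap b: i\text{ is exposed in }S\}\big|\le|b| .
\]

\begin{lemma}\label{lem:exposed}
The sum of $e_b$ over the bundles of any cluster is $O(H^3(k/g+1))$. The constant does not depend on $g$.
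\end{lemma}
\begin{proof}
Let the cluster have scale $\rho$, and fix one of its endpoints $z$. Put $\mu'=\mu/(10\lambda^2)$. Call any link $j$ \emph{wide} if $u_j>\mu'\|s_jz\|$ or $v_j>\mu'\|r_jz\|$.

Only a wide link can expose a link $i$ of the cluster. Indeed, suppose that $i$ and $j$ lie in an independent set and $u_j>\mu d$, where $d=\|s_jr_i\|$. Then $d<\rho_j/(3\lambda)$, so Lemma~\ref{lem:sep}(b) gives $d\ge\rho_i/(3\lambda)\ge\rho/(3\lambda)$. Hence $\|s_jz\|\le d+3\lambda\rho\le10\lambda^2d$, and $j$ is wide. The case $v_j>\mu\|s_ir_j\|$ is symmetric.

We count the links with $u_j>\mu'\|s_jz\|$; the count for receivers is the same. Such a link has $\|s_jz\|=O(\rho_j)$. These links therefore lie in $O(1)$ clusters of each class, and in $O(H^2)$ clusters in all.

For such a link let $t=\max\{1,\mu'\|s_jz\|\}$. Since $u_j$ is a positive distance between nodes, $u_j\ge t$. Let $Q$ be the quadtree square that contains $s_j$ and has side in $(t/4,t/2]$. Its diameter is less than $u_j$, so the sender run of $j$ has senders both inside and outside $Q$. For a given $Q$, at most two sender runs of a cluster have this property. The distance from $Q$ to $z$ is at most $4/\mu'$ times its side. So there are $O(1)$ possible squares of each size, and $O(H)$ in all.

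Thus $O(H^3(k/g+1))$ links are wide. Each link has total duration one, so the same quantity bounds the total duration of the sets containing a wide link. Each of these sets has at most $\omega_0$ links in the cluster.
\end{proof}

We use the following inequality of Boucheron, Lugosi and Massart \cite{blm}. Let $Z\ge0$ be a function of independent variables, and let $Z^{(t)}$ be a function of all but the $t$-th. If $0\le Z-Z^{(t)}\le1$ for all $t$ and $\sum_t(Z-Z^{(t)})\le Z$, then for $s>0$
\begin{equation}\label{eq:blm}
\Pr[Z\le\mathbb EZ-s]\le\exp\big(-s^2/(2\mathbb EZ)\big).
\end{equation}

\begin{lemma}\label{lem:left}
With probability at least $1-n^{-3}$, every bundle $b$ has at most $e_b+O(\log n)$ unscheduled links after Step 3.
\end{lemma}
\begin{proof}
Let $Z$ be the number of links of $b$ scheduled in Step 2 plus the number of places offered to $b$ in Step 3. Exactly $\max\{0,|b|-Z\}$ links of $b$ remain.

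A draw contains a given link with probability $1/k$, so Step 2 schedules that link with probability at least $1/2$. By Lemma~\ref{lem:thin}(b),
\begin{align*}
\mathbb EZ&\ge\tfrac12|b|+\tfrac12(1+20\eps)(1-5\eps)(|b|-e_b)\\
&\ge(1+2\eps)(|b|-e_b).
\end{align*}

The quantity $Z$ is a function of the independent random choices of the iterations. Let $Z^{(t)}$ be its value when iteration $t$ is omitted. Then $0\le Z-Z^{(t)}\le\omega_0$. Each link or place counted by $Z$ is lost for at most one $t$, so $\sum_t(Z-Z^{(t)})\le Z$.

Let $s=\eps\,\mathbb EZ+(2\omega_0/\eps)\ln n$, so that $s^2\ge8\omega_0\,\mathbb EZ\ln n$. By (\ref{eq:blm}) applied to $Z/\omega_0$, we have $Z\ge\mathbb EZ-s$ except with probability $n^{-4}$. As $(1-\eps)(1+2\eps)\ge1$, this gives $Z\ge|b|-e_b-O(\log n)$. There are at most $n$ bundles.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $\kappa>2$, $\sigma>0$ and $\eps>0$. For links in the plane with any given powers and any noise, a randomized algorithm computes a schedule in $n^{O(1)}2^{o(H)}$ operations. With probability at least $1-1/n$, its length is at most
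\[
(1+\ln2+\eps)\,\OPT_f+O(H^{13}).
\]
\end{theorem}
\begin{proof}
Algorithm 1 always returns a schedule, by Lemmas~\ref{lem:correct} and~\ref{lem:rest}. Its running time is that of Lemma~\ref{lem:frac} plus a polynomial in $n$ and $H$. The events of Lemmas~\ref{lem:left} and~\ref{lem:frac} both hold with probability at least $1-1/n$; assume that they do.

By Lemma~\ref{lem:exposed}, each cluster sends $O(H^3(k/g+1)+g^2H)$ links to Step 4. That step therefore uses
\[
O(H^5k/g+H^5+g^2H^3)
\]
slots. Recall that $g=\lceil CH^5\rceil$. For a large enough constant $C$, this is at most $\eps k+O(H^{13})$. The total length is at most $(1+\ln2+21\eps)k+O(H^{13})$, and $k\le\OPT_f/(1-3\eps)$. Rescale $\eps$.
\end{proof}

\section{Dealing with the Fractional Schedule}
\label{sec:frac}

Step 2 uses the drawn sets without thinning them, so they must satisfy (\ref{eq:sinr}) exactly. We generate them with the following subroutine.

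\begin{lemma}\label{lem:oracle}
Given nonnegative link weights, a randomized algorithm finds an independent set in $n^{O(1)}2^{o(H)}$ operations. With probability at least $1/10$, its weight is at least $1-\eps$ times the maximum. (See the appendix for the proof.)
\end{lemma}

The standard multiplicative weights method \cite{pst} turns it into a fractional schedule.

\begin{lemma}\label{lem:frac}
A fractional schedule with polynomially many sets and length $k\le n$ can be computed in $n^{O(1)}2^{o(H)}$ operations. With probability at least $1-1/(2n)$, we have $k\le\OPT_f/(1-3\eps)$.
\end{lemma}
\begin{proof}
Start with unit weights and perform $N=\lceil\eps^{-2}n\ln n\rceil$ rounds. In each round, take the heaviest set from $O(\log n)$ calls to Lemma~\ref{lem:oracle}, and multiply the weights of its links by $1-\eps$. With the stated probability, every round finds a set within $1-\eps$ of the maximum. Assume this.

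Averaging over an optimal fractional schedule shows that some independent set carries a $1/\OPT_f$ fraction of the total weight. So a link chosen in $c$ rounds satisfies
\[
e^{-c\eps/(1-\eps)}\le(1-\eps)^c\le n\,e^{-N\eps(1-\eps)/\OPT_f}.
\]
Since $\ln n\le\eps^2N/\OPT_f$, this gives $c\ge(1-3\eps)N/\OPT_f$.

Let $c_{\min}$ be the least such count, and give each chosen set duration $1/c_{\min}$. Remove each link from sets until its total duration is exactly one, splitting at most one set per link. If $c_{\min}=0$ or the length exceeds $n$, return the singletons instead.
\end{proof}

\section{Literature review}
\label{sec:review}

Goussevskaia, Oswald and Wattenhofer \cite{gow} proved that scheduling under uniform power is NP-hard. They also used a periodic grid to obtain a ratio logarithmic in the spread of the link lengths. The ratio $(K+1)^2\omega$ of \cite{xcl} comes from a single grid for all links.

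For linear power, Fangh\"anel, Kesselheim and V\"ocking \cite{fkv} obtained length $O(\OPT+\log^2n)$. This is the earlier guarantee closest in form to ours. Tonoyan \cite{t} removed the additive term, with a constant ratio that depends on the model parameters.

Halld\'orsson and Mitra \cite{hm} gave the ratio $O(\log n)$ for length-monotone sublinear powers. Halld\'orsson and Tonoyan \cite{ht1} gave $O(\log\log\Delta)$ for $2<\beta<\kappa$ when no link is near the noise limit. They obtained $O(\log^*\Delta)$ for the different problem in which the scheduler chooses the powers \cite{ht2}. We know of no published bound for ML$^2$S with a leading constant below two, even under linear power. In the graph setting, da Fonseca and Dutta \cite{fd} recently used the fractional chromatic number to color unit disk graphs within a factor $2.05$.

Several of our tools come from elsewhere. Sampling first and treating the remainder by a second method is the idea of \cite{bcs}, and our runs adapt the linear grouping of \cite{fl}. Splitting a feasible set to gain a margin is known as signal strengthening \cite{hw}. The general bound of \cite{bh} needs three parts for a small margin, which would lead to $1+\ln3>2$. Lemma~\ref{lem:thin} uses the geometry to get close to two parts, in a fractional sense. Lemma~\ref{lem:oracle} combines shifted quadtrees \cite{a,ejs} with upward and downward passes like those of the fast multipole method \cite{gr}. The reduction for Theorem~\ref{thm:hard} is modeled on Woeginger's for vector packing \cite{w}.

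\section{Conclusions}
\label{sec:concl}

For given powers in the plane and fixed $\kappa>2$ and $\sigma$, we obtained schedules within $1+\ln2+\eps$ of the fractional optimum, up to $O(\log^{13}(n\Delta\Gamma))$ additional slots. We did not optimize the exponent.

Three questions remain. The first is the best leading constant, which exceeds one for $\sigma>1$ by Theorem~\ref{thm:hard}. The second is whether the additive term can be made constant. The third is whether the factor $2^{o(H)}$ in the running time can be replaced by a polynomial in $H$.

\appendix

\subsection*{Proof of Theorem~\ref{thm:hard}}

An instance of three-dimensional matching has three ground sets of size $q$ and $m\ge q$ triples. Petrank \cite{p} proved that, for some constants $B_0$ and $\eps_0>0$, the following is NP-hard. Given an instance in which each element lies in at most $B_0$ triples, decide whether it has $q$ disjoint triples or at most $(1-\eps_0)q$. In particular $m\le B_0q$.

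\emph{Numbers.} Give the $a$-th elements of the three sets the numbers $a$, $a(q+1)$ and $a(q+1)^2$, for $1\le a\le q$. Give a triple the negative of the sum of its elements. Add $m-q$ dummies with number $w=(q+1)^3$ to each of the second and third sets. We now have four groups of items, of sizes $q,m,m,m$. Four items, one from each group, sum to zero exactly when they are a triple and its elements.

\emph{Links.} Here $a_{ji}=\sigma(\ell_j/\|s_jr_i\|)^\kappa$, which depends on $i$ only through $r_i$. For $a=1,\dots,4$, take a base link pointing upward from $(0,\Lambda^a)$. Choose its length so that its affectance at $(\pm1,0)$ is $1/4$. As $\Lambda\to\infty$, its affectance on a lower base link tends to $1/4$, and on a higher one to zero. Fix $\Lambda$ so that each base link receives at most $4/5$ from the other three. Let $c_a>0$ be the rate at which the affectance of base link $a$ at $(1,0)$ grows when the link moves to the right.

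Put $n=5m+q$ and $t=1/(C_1nw^2)$, with $C_1$ a large constant. For an item with number $u$ in group $a$, move a copy of base link $a$ to the right by $ut/c_a$. Keeping its sender fixed, multiply its length by $(1+t/2)^{-1/\kappa}$. Its affectance at $(\pm1,0)$ is then
\[
\frac{1/4\pm ut+O(w^2t^2)}{1+t/2}.
\]
Add two groups of $m$ \emph{test links}. They are horizontal, have length $t$, and have receivers at $(1,0)$ and $(-1,0)$ respectively. Their affectance on other groups is $O(t^2)$.

Finally, move the $n$ links upward by $t^3,2t^3,\dots,nt^3$ and round the coordinates to precision $t^4$. The estimates remain valid, and $\Delta\Gamma\le n^{O(1)}$.

\emph{The gap.} Two links of one group have affectance close to $\sigma>1$, so a slot has at most one link from each group. In any such set the item links succeed. If it has at most three item links, the test links succeed too. If it has all six links and its numbers sum to $U$, the test links receive
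\[
\frac{1\pm Ut+O(w^2t^2)}{1+t/2}.
\]
Both values are at most one exactly when the integer $U$ is zero.

A perfect matching thus gives $q$ slots of six links and $m-q$ slots of five, so $\OPT\le m$. In the other case, at most $(1-\eps_0)q$ slots have six links, so
\[
\OPT\ge m+\eps_0q/5\ge\big(1+\eps_0/(5B_0)\big)m .
\]
Since $n\le6m$, the theorem holds with $\eps_1=\eps_0/(10B_0)$. \qed

\subsection*{Proof of Lemma~\ref{lem:oracle}}

We obtain the factor $1-20\eps$, which suffices after rescaling. A dynamic program tracks a few senders exactly and bounds the effect of the others from above. Put
\[
M=\lceil\eps^{-2}\rceil,\quad \delta=\eps/H,\quad \nu=(\zeta\delta^\kappa)^{1/(\kappa+1)} .
\]
The small constant $\zeta>0$ is fixed at the end. In particular it ensures $\nu\le\eps/M$.

\textbf{The tree.} Translate the nodes into $[0,\Delta]^2$, and let $L$ be the least power of two above $\Delta$. The root is $[0,2L)^2$ translated by a uniform vector from $(-L,0]^2$. Split squares into four until they contain no node or have side $1/2$. There are at most $H$ levels below the root, and a leaf contains at most one node position. Write $|Q|$ for the side of $Q$.

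For distinct positions $z,z'$, let $D(z,z')$ be the side of the largest square containing exactly one of them. The grid of side $d\le L$ separates them with probability at most $2\|zz'\|/d$. The grids are nested, so for $t>0$
\begin{equation}\label{eq:cut}
\Pr\big[\|zz'\|\le tD(z,z')\big]\le2t .
\end{equation}

Delete link $i$ if $\ell_i\le\eps D(s_i,r_i)$. Also delete it if, at some level below the root, one of its endpoints is within $\delta d$ of a line of that level's grid, where $d$ is the side. A link is deleted with probability at most $2\eps+8\delta H=10\eps$. The program uses only surviving links.

A link \emph{crosses} $Q$ if exactly one of its endpoints is in $Q$. A surviving link that crosses $Q$ is longer than $\eps|Q|$. Cover $Q$ by $O(1)$ regions of diameter $\eps|Q|$. By Lemma~\ref{lem:sep}(a), at most a constant number $c_0$ of the surviving links of an independent set cross $Q$.

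\textbf{Pieces.} The \emph{pieces} of $Q$ are its maximal dyadic subsquares $W$, possibly smaller than leaves, with
\[
\diam W\le\zeta\max\{\nu|Q|,\dist(W,\partial Q)\}.
\]
They partition $Q$, and each piece $W$ of a child lies in a piece $W^+$ of the parent. By maximality, a piece of side $d$ has $d=\Omega(\zeta\nu|Q|)$ and lies within $O(d/\zeta)$ of $\partial Q$. There are thus $O(|Q|/(\zeta d))$ pieces of side $d$, and $O(1/\nu)=O(H^{\kappa/(\kappa+1)})$ in all.

Let $W$ be a piece of a square $Q$ other than the root. Let $U$ be a piece of a sibling of $Q$, or a single sender outside $Q$. Define
\[
G(U,W)=\max\{\delta|Q|,\dist(U,W)\}^{-\kappa}.
\]
Take a sender $s\in U$ and a surviving receiver $r\in W$, and put $d=\|sr\|$. Since $d\ge\delta|Q|$, we have $G(U,W)\ge d^{-\kappa}$. If $d\ge\nu|Q|$, then $U$ and $W$ have diameter at most $\zeta d$. Hence
\begin{equation}\label{eq:G}
G(U,W)\le
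\begin{cases}
(1-2\zeta)^{-\kappa}d^{-\kappa},& d\ge\nu|Q|,\\
(\nu/\delta)^\kappa d^{-\kappa},& d<\nu|Q| .
\end{cases}
\end{equation}
The second case implies $d\le\nu D(s,r)$.

\textbf{Labels.} The label of $Q$ has three lists, each of at most $c_0+M+1$ links. The links of $X_Q$ cross $Q$, those of $E_Q$ have their senders in $Q$, and those of $I_Q$ have their senders outside $Q$. For each piece $W$ the label also has two numbers, $p_Q(W)$ and $f_Q(W)$. Each is zero or a power of $1+\zeta/H$ between $2^{-C_2H}$ and $2^{C_2H}$, for a large constant $C_2$. This allows $O(H^2)$ values per number, so a square has $n^{O(1)}2^{o(H)}$ possible labels.

A labeling is \emph{valid} if it obeys the following rules. In the first three, $Q$ is an inner square.
\begin{enumerate}
\item A link with endpoints in two children of $Q$ is in both of their $X$-lists or in neither. The list $X_Q$ consists of the links in exactly one child's $X$-list.
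\item Let $F$ be the union of the children's $E$-lists. Then $E_Q\subseteq F$. The number $p_Q(W)$ is at least the sum of the children's $p$-values on pieces inside $W$, plus the powers of the links of $F\setminus E_Q$ with sender in $W$.
\item For a child $Q'$, let $J$ be the union of $I_Q$ and the $E$-lists of the siblings of $Q'$. Then $I_{Q'}\subseteq J$, and each piece $W$ of $Q'$ satisfies
\begin{align*}
f_{Q'}(W)\ge{}& f_Q(W^+)+\sum_{j\in J\setminus I_{Q'}}P_j\,G(s_j,W)\\
&+\sum_{Q'',U}p_{Q''}(U)\,G(U,W).
\end{align*}
The last sum is over the siblings $Q''$ and their pieces $U$.
\item At the root, $I_Q=\emptyset$ and $f_Q=0$.
\item At a leaf, $p_Q=0$ and $E_Q$ consists of the links of $X_Q$ with sender in $Q$. Each $i\in X_Q$ with $r_i$ in a piece $W$ of $Q$ satisfies
\begin{equation}\label{eq:test}
f_Q(W)+\sum_{j\in(I_Q\cup E_Q)\setminus\{i\}}P_j\|s_jr_i\|^{-\kappa}\le T_i .
\end{equation}
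\end{enumerate}
A labeling \emph{selects} the links in the $X$-lists of its leaves. By rule 1, a selected link is listed at the leaves of both its endpoints. We count its weight at its receiver. Each rule involves at most five labels, so dynamic programming finds a valid labeling of maximum weight within the stated time.

\textbf{Selected sets are independent.} By upward induction, $p_Q(W)$ is at least the total power of the selected links that have their sender in $W$ and are not in $E_Q$. Now consider the selected links that have their sender outside $Q$ and are not in $I_Q$. By downward induction and the lower bound on $G$, their interference at any surviving receiver in $W$ is at most $f_Q(W)$. So (\ref{eq:test}) implies (\ref{eq:sinr}).

\textbf{A heavy subset of the optimum.} Let $S^*$ be an independent set of maximum weight, chosen before the shift. For the analysis, mark each of its links independently with probability $\eps$.

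Fix $i\in S^*$. For $j\in S^*\setminus\{i\}$, write $c_j=P_j\|s_jr_i\|^{-\kappa}$ and $D_j=D(s_j,r_i)$. The \emph{head} consists of the $M$ links with the largest $c_j$, or of all of them if there are fewer. The others form the \emph{tail}, and $\tau$ is the sum of their $c_j$. Call $j$ \emph{close} if $\|s_jr_i\|\le\nu D_j$. Call $i$ \emph{good} if all of the following hold:
\begin{enumerate}
\item[(i)] $i$ is neither deleted nor marked;
\item[(ii)] the marked links contribute at least $\eps^2\tau$ at $r_i$;
\item[(iii)] $\|s_jr_i\|>(\eps/M)D_j$ for every $j$ in the head;
\item[(iv)] the sum of $(\nu/\delta)^\kappa c_j$ over the close links of the tail is at most $2\zeta\tau/\eps$.
\end{enumerate}
Condition (i) fails with probability at most $11\eps$. Condition (ii) fails with probability at most $4\eps$. Indeed, if all tail terms are at most $\eps^2\tau$, then Lemma~\ref{lem:mark} applies. Otherwise all $M$ head terms exceed $\eps^2\tau$, and the probability that none is marked is $(1-\eps)^M\le\eps$.

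By (\ref{eq:cut}), condition (iii) fails with probability at most $2\eps$. Also by (\ref{eq:cut}), the sum in (iv) has mean at most $2\nu(\nu/\delta)^\kappa\tau=2\zeta\tau$, so (iv) fails with probability at most $\eps$.

Let $S$ be the set of good links. In expectation it misses at most an $18\eps$ fraction of the weight of $S^*$. By Markov's inequality, it misses at most a $20\eps$ fraction with probability at least $1/10$.

\textbf{A valid labeling selects $S$.} Let $X_Q$ be the links of $S$ that cross $Q$. In rule 2, retain the links of $F$ that cross $Q$, and also the $M+1$ links of $F$ of greatest power. In rule 3, retain the links of $J$ that cross $Q'$, and also the $M+1$ links of $J$ with the greatest value of $\inf_{z\in Q'}P_j\|s_jz\|^{-\kappa}$. If there are fewer candidates, retain them all.

Set each number by rounding its lower bound up to a power of $1+\zeta/H$, leaving zero unchanged. A contribution is rounded at most $2H$ times, by a total factor of at most $e^{2\zeta}$. All nonzero numbers lie in the allowed range when $C_2$ is large.

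It remains to check (\ref{eq:test}) for $i\in S$. Crossing links are always retained, so $i$ is in the $I$-list at the leaf of $r_i$, and its own signal does not enter $f$ there. The $E$-list of that leaf is empty because $S$ is independent. Every other $j\in S$ is either in that $I$-list, where it is counted exactly, or was \emph{dropped} from a list on the way from $s_j$ to $r_i$. By (\ref{eq:G}), a dropped link is overcounted by at most $\zeta'c_j$, where
\[
\zeta'=e^{2\zeta}(1-2\zeta)^{-\kappa}-1,
\]
plus at most $e^{2\zeta}(\nu/\delta)^\kappa c_j$ if it is close.

Suppose that a head link $j$ is dropped. By (iii), it is not close. The drop occurs inside the smallest square containing both $s_j$ and $r_i$, which has diameter below $3D_j$. Under either retention rule, the $M+1$ links preferred to $j$ each deliver power at least $P_j(3D_j)^{-\kappa}$ at $r_i$, and so does $j$. At most one of these $M+2$ links is $i$, so at least one is in the tail. Hence $\tau\ge P_j(3D_j)^{-\kappa}$, and (iii) gives $c_j\le(3M/\eps)^\kappa\tau$.

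Together with (iv), this bounds the total overcount by
\[
\Big(\zeta'\big(1+M(3M/\eps)^\kappa\big)+2e^{2\zeta}\zeta/\eps\Big)\tau .
\]
Fix $\zeta$ so small that this is at most $\eps^2\tau$. By (ii), the true interference from $S$ at $r_i$ is at most $T_i-\eps^2\tau$. Thus (\ref{eq:test}) holds, and the labeling is valid. \qed

\end{document}
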